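# Monotone linear complementarity problems with a joint Gaussian chance constraint: a fully polynomial approximation scheme and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least relaxation of a linear complementarity problem under a joint chance constraint. The matrix is deterministic and positive semi-definite, and the vector is Gaussian with an arbitrary positive definite covariance matrix. Although the problem can be nonconvex, it has a fully polynomial randomized approximation scheme for every fixed probability level $p>1/2$. The scheme loses $\varepsilon$ in the probability and a factor $1+\varepsilon$ in the objective. Three lower bounds limit further improvement, even for independent entries. Polynomial dependence on $\log(1/\varepsilon)$ is impossible at every level $p\ge1/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, the degree of the running time must grow at least like $\log(1/(p-1/2))$ as $p\downarrow1/2$, and no fully polynomial scheme exists for $p=1/2$.

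*2020 Mathematics Subject Classification.* 90C33, 90C15, 90C60.

*Key words and phrases.* Linear complementarity problems, chance constraints, approximation schemes, lower bounds, Ehrhard's inequality.

## 1. Introduction

Linear complementarity problems (LCPs) describe optimality conditions, market equilibria, and mechanical contact (Cottle et al. 2009). If the data are uncertain, a decision taken in advance generally violates complementarity, and one tries to keep this violation small. This has been done in expectation (Chen and Fukushima 2005) and in the worst case (Xie and Shanbhag 2016; Krebs and Schmidt 2022).

Henrion and Schmidt (2026) propose two chance-constrained models. The separate model assigns one probability level to feasibility and another to relaxed complementarity. They prove that it is convex for a positive semi-definite matrix and a Gaussian vector if the second level is at least $1/2$. The joint model controls the probability of the entire system. For this model they obtain existence results and gradient formulae, and they leave convexity open. We ask how much of the tractability of the separate model carries over to the joint one.

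The joint constraint combines many inequalities with random right-hand sides and one inequality with random coefficients. Each type is well understood on its own; see Prékopa (1995) for the first and Kataoka (1963) for the second. For joint systems with random coefficients, convexity is known for special structures (Lubin et al. 2015), or under generalized concavity assumptions at sufficiently high levels (Henrion and Strugarek 2008; van Ackooij and Malick 2019; Laguel et al. 2022). NP-hardness is known for finite distributions (Luedtke et al. 2010) and for a single Gaussian inequality at levels below $1/2$ (Jiang and Xie 2020). These results do not determine the complexity of the joint model.

Our contributions, all for a deterministic positive semi-definite matrix and a Gaussian vector, are as follows.

(i) We give a dimension-free condition for the joint probability to be log-concave along a segment; see Section 3.

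(ii) At levels above $1/2$, we show that a gradient cut can discard a better point only in directions correlated with a computable subspace of bounded dimension; see Section 4.

(iii) We derive a fully polynomial randomized approximation scheme for every fixed $p>1/2$. The number of uncertain entries and their positive definite covariance matrix are arbitrary. The degree of the running time depends on $p$, and our proof does not make it explicit; see Section 5.

(iv) Under standard complexity assumptions, we show that $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$, that the degree must be $\Omega(\log(1/(p-1/2)))$, and that $p=1/2$ cannot be included; see Section 6.

Section 3 adapts the $L^2$ method for Brunn–Minkowski type inequalities (Cordero-Erausquin et al. 2004; Kolesnikov and Milman 2018) to a rotating half-space. Enumerating a few nonconvex directions goes back at least to Vavasis (1992). Here these directions depend on the unknown solution, and we find them by an increment argument in the spirit of Frieze and Kannan (1999).

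## 2. Problem Statement

### 2.1. The Joint Model

We write $\Phi$ and $\phi$ for the standard Gaussian distribution function and density, and $|\cdot|$ for the Euclidean norm.

**Assumption 1.** *The matrix $M\in\mathbb Q^{n\times n}$ satisfies $z^\top Mz\ge0$ for all $z$. Moreover, $q\sim\mathcal N(\mu,\Sigma)$ with rational $\mu$ and rational positive definite $\Sigma$.*

For a fixed rational level $p\in[1/2,1)$, the joint model is
$$\rho^*:=\inf\{\rho\mid z\ge0,\ \rho\ge0,\ \varphi(z,\rho)\ge p\},\tag{1}$$
where
$$\varphi(z,\rho):=\mathbb P\big(q+Mz\ge0,\ z^\top(q+Mz)\le\rho\big).$$
If $z\ge0$ and $\varphi(z,\rho)\ge p'>1/2$, then the individual inequalities give
$$\mu+Mz>0,\qquad \rho\ge z^\top(\mu+Mz)+\Phi^{-1}(p')\sqrt{z^\top\Sigma z}.\tag{2}$$
The feasible set is closed (Henrion and Schmidt 2026, Corollary 8). Hence every feasible instance with $p>1/2$ has a solution. Convexity can fail at every level.

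**Example 1.** Let $n=M=\Sigma=1$ and $\Phi^{-1}(p)<\mu<\Phi^{-1}((1+p)/2)$. The feasible set is the epigraph of $z\mapsto z\vartheta(\mu+z)$ on $z\ge0$, where $\vartheta(a):=a+\Phi^{-1}(p+\Phi(-a))$. Since $\Phi^{-1}(p+\Phi(-\mu))>\mu>0$, the second derivative at zero is $2\vartheta'(\mu)<0$.

### 2.2. Approximation Versions of the Problem

**Definition 2.** An *approximation scheme at level $p$* is a randomized algorithm that receives a feasible instance of (1) and a rational $\varepsilon>0$. With probability at least $2/3$, it returns $(z,\rho)\ge0$ with
$$\varphi(z,\rho)\ge p-\varepsilon,\qquad \rho\le(1+\varepsilon)\rho^*.$$
It is *fully polynomial* if its running time is polynomial in $1/\varepsilon$ and the encoding length $\langle I\rangle$ of the instance.

## 3. Log-Concavity Along Segments

Let $X$ be a standard Gaussian vector in $\mathbb R^d$ with law $\gamma$, and let $A\in\mathbb R^{n\times d}$. We study
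$$L(b,u):=\{x\mid Ax\le b,\ u^\top x\le1\},\qquad F(b,u):=\gamma(L(b,u)),$$
together with the conditional moments
$$m(b,u):=\mathbb E[X\mid X\in L(b,u)],\qquad V(b,u):=\mathbb E[XX^\top-I\mid X\in L(b,u)].$$

**Lemma 3.** *The symmetric difference of $L(b,u)$ and $L(b,u')$ has measure at most $|u-u'|$. If $F(b,u)\ge1/2$, then $|m(b,u)|\le2$ and $\|V(b,u)\|_F\le2$.*

*Proof.* Write $u'=u+\theta e$ with $|e|=1$ and $\theta\ge0$, and let $u_s:=u+s\theta e$. The symmetric difference is swept out by the hyperplanes $u_s^\top x=1$, $s\in[0,1]$. With $t=1/|u_s|$, they sweep measure at the rate
$$\theta\,t\phi(t)\,\mathbb E\big[|e^\top X|\ \big|\ u_s^\top X=1\big]\le\theta\,t\phi(t)(t+1)\le\theta.$$
The moment bounds follow from the Cauchy–Schwarz inequality and $\operatorname{Var}(X^\top BX)=2\|B\|_F^2$ for symmetric $B$. □

For the rest of this section, $e$ is a unit vector, and $u$, $e$, and the rows of $A$ are linearly independent. Define
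$$g(b,\tau,y):=\mathbb P(AX\le b,\ u^\top X\le\tau\mid e^\top X=y).$$

Both $\log\gamma$ and $\Phi^{-1}\circ\gamma$ are concave under Minkowski combinations of convex sets (Prékopa 1995; Ehrhard 1983). Therefore $\log g$ and $\Phi^{-1}\circ g$ are jointly concave.

A nondegenerate Gaussian distribution function is a log-concave Gaussian convolution, so its logarithm has a bounded Hessian. All logarithmic derivatives used below thus grow at most polynomially. This justifies differentiation under the integral sign and removes boundary terms at infinity.

**Lemma 4.** *For every $\delta\in(0,1/2)$ there is a constant $C_1=C_1(\delta)$ with the following property. Let*
$$f(s):=\mathbb P\big(AX\le b+s\dot b,\ (u+s\theta e)^\top X\le\tau+sv\big),\qquad \sigma(y):=\phi(y)\,\partial_\tau g(b,\tau,y).$$
*If $f(0)\ge1/2+\delta$, then*
$$f''(0)\le\frac{f'(0)^2}{f(0)}+\frac1{|u|}\int_{\mathbb R}\Big(C_1\theta^2-\frac{(v-\theta y)^2}{C_1}\Big)\sigma(y)\,dy.$$

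*Proof.* We work in the plane spanned by $u$ and $e$. Let $w(s,x)$ be the conditional probability of $AX\le b+s\dot b$, given that the projection of $X$ onto this plane is $x$. Write $e^{-\psi}=w\,e^{-|x|^2/2}/(2\pi)$. Then $\psi(s,x)-|x|^2/2$ is jointly convex. Put
$$B(s,x):=(u+s\theta e)^\top x-\tau-sv,\qquad H:=\{B(0,\cdot)\le0\},\qquad \Gamma:=\partial H.$$
All integrals over $H$ and $\Gamma$ carry the weight $e^{-\psi(0,\cdot)}$.

*A trace inequality.* We have $\tau/|u|\ge\delta$ and $\mathbb P(AX\le b,\ u^\top X\le0)\ge\delta$. Hence some $x_0$ satisfies
$$u^\top x_0\le0,\qquad |x_0|^2\le2\log(2/\delta),\qquad w(0,x_0)\ge\delta.$$
Concavity gives $(x-x_0)^\top\nabla\log w(0,x)\le\log(1/\delta)$. Let $h$ be smooth, with $h$ and $\nabla h$ of polynomial growth. The divergence theorem for $h^2(x-x_0)$ yields
$$\delta\int_\Gamma h^2\le\int_H\Big(2h(x-x_0)^\top\nabla h+h^2\big(2+\log\tfrac1\delta-x^\top(x-x_0)\big)\Big).$$
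Using $2x^\top(x-x_0)\ge|x-x_0|^2-|x_0|^2$ and Young's inequality, we obtain
$$\int_\Gamma h^2\le C\int_H(h^2+|\nabla h|^2),\qquad C=C(\delta).\tag{3}$$

*The second variation.* Let $\chi$ be smooth and compactly supported, with zero normal derivative on $\Gamma$. The field
$$\omega:=\nabla\big(|u|^{-2}B(0,x)(v-\theta e^\top x)+\chi(x)\big)$$
satisfies $u^\top\omega=v-\theta e^\top x$ on $\Gamma$. Thus $Z:=\partial_s+\omega^\top\nabla$ satisfies $ZB=\lambda B$ at $s=0$ for a smooth function $\lambda(x)$. We extend $\omega$ to small $s$ by adding the multiple of $u+s\theta e$ that preserves this identity. Then $Z$ is tangent to $\{B=0\}$.

Put $r:=\operatorname{div}\omega-Z\psi$. The transport formula gives $f'(0)=\int_Hr$ and $f''(0)=\int_H(r^2+Zr)$, where
$$Zr=\operatorname{div}(Z\omega)-\nabla\psi^\top Z\omega-\operatorname{tr}\big((D\omega)^2\big)-D^2_{(s,x)}\psi[(1,\omega),(1,\omega)].$$
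On $\Gamma$ we have $0=Z^2B=u^\top Z\omega+2\theta e^\top\omega$. Since $D\omega$ is symmetric at $s=0$, the divergence theorem and (3) give
$$\begin{aligned}
f''(0)&\le\int_H\big(r^2-|\omega|^2-\|D\omega\|_F^2\big)-\frac{2\theta}{|u|}\int_\Gamma e^\top\omega\\
&\le\int_Hr^2+\int_\Gamma\Big(\frac{2C\theta^2}{|u|^2}-\frac{|\omega|^2}{2C}\Big).
\end{aligned}$$
On $\Gamma$ we have $|\omega|\ge|v-\theta e^\top x|/|u|$. Moreover, the image of the weighted length measure under $x\mapsto e^\top x$ has density $|u|\sigma$. The boundary integral is therefore at most the asserted one with $C_1=2C$.

*The choice of $\chi$.* The function $\chi$ contributes $\mathcal L\chi:=\Delta\chi-\nabla\psi^\top\nabla\chi$ to $r$. These functions are dense among the mean-zero functions in the weighted space $L^2(H)$. Indeed, by elliptic regularity, any $h$ orthogonal to all of them is a smooth solution of $\mathcal Lh=0$ with zero normal derivative. It satisfies $\int_H\zeta^2|\nabla h|^2\le4\int_H|\nabla\zeta|^2h^2$ for all cutoff functions $\zeta$, so it is constant. Hence $\int_Hr^2$ can be brought arbitrarily close to $f'(0)^2/f(0)$. □

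The next result removes the term $C_1\theta^2$ if the sections of $L(b,u)$ remain large on a sufficiently long interval.

**Proposition 5.** *For every $\delta\in(0,1/2)$ there is a constant $Y=Y(\delta)$ with the following property. If $g(b,1,y)\ge1/2+\delta$ for all $|y|\le4Y$, then $f(s):=F(b+s\dot b,u+s\theta e)$ satisfies $(\log f)''(0)\le0$ for all $\dot b$ and $\theta$.*

*Proof.* We take $Y\ge5$ sufficiently large. All other constants in this proof depend only on $\delta$ and not on $Y$. For large $Y$ we have $f(0)\ge1/2+\delta/2$, and hence $|u|\le1/\delta$.

Put $g_s(y):=g(b+s\dot b,1-s\theta y,y)$, so that $f(s)=\int g_s\phi$. Let $g,\dot g,\ddot g$ denote $g_s$ and its first two derivatives in $s$ at zero. Primes on these functions refer to $y$. Further, let
$$\ell(y):=\partial_\tau g(b,1,y),\qquad \sigma:=\ell\phi,\qquad S(y):=\int_y^\infty\sigma.$$

If at least one tenth of the mass of $\sigma$ lies outside $[-Y,Y]$, then Lemma 4 with $v=0$ proves the claim. Suppose this is not the case. We show $\int_0^\infty\ddot g\phi\le0$. The same argument for $-e$ and $-\theta$ then gives $f''(0)\le0$.

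The density $\sigma$ is log-concave, and so is $S$. Since $S(-Y)\ge9S(Y)$, we get $S(Y/2)\ge\sqrt3\,S(Y)$. Consequently,
$$\int_0^Yy^2\sigma\ge\frac{Y^2}8S(Y).\tag{4}$$

*The central part.* Let $|y|\le4Y$. Concavity of $s\mapsto\Phi^{-1}(g_s(y))$ gives $\ddot g\le-\delta\dot g^2$. Next, apply Lemma 4 within the section $e^\top X=y$, with no rotation and with $v=-\theta y$. An unused extra coordinate serves as the direction in that lemma. This gives $\ddot g\le2\dot g^2-\delta\theta^2y^2\ell/C_1$. A convex combination of the two estimates yields, for some $c_1>0$,
$$\ddot g\le-c_1(\dot g^2+\theta^2y^2\ell)\qquad(|y|\le4Y).\tag{5}$$

*The tail.* For $y\ge0$ define
$$\nu:=g\phi,\qquad \omega(y):=\frac1{\nu(y)}\int_y^\infty\dot g\phi,\qquad J:=\nu\omega^2.$$
Since $(\log\nu)''\le-1$, both $\omega$ and $\omega'$ grow at most polynomially. Log-concavity of $g(b,\tau,y)$ in the direction $(\dot b,-\theta y,\omega)$ gives
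$$\ddot g+2\omega(\dot g'+\theta\ell)+\omega^2g''\le(\dot g+\omega g')^2/g.$$
Substituting $\dot g=-\omega g'-g(\omega'-y\omega)$ turns this into
$$\ddot g\phi\le J''-\nu(\omega^2+\omega'^2)-2\theta\omega\sigma.\tag{6}$$

Fix $r\in[Y,Y+5]$. Since $g(2r)>1/2$, we have $\tau_0:=r\,u^\top e<1/2$. Moreover, $g(b,\tau_0,r)\ge g(r)-1/2\ge\delta$. Evaluating the tangent plane of $\log g$ at $(b,1,y)$ in the point $(b,\tau_0,r)$ gives
$$\ell/2\le g\log(1/\delta)-(y-r)g'.$$
Integration by parts shows
$$-\int_r^\infty(y-r)g'\omega^2\phi=\int_r^\infty\nu\big(\omega^2+2(y-r)\omega\omega'-y(y-r)\omega^2\big)\le\int_r^\infty\nu(\omega^2+\omega'^2).$$
Thus $\int_r^\infty\omega^2\sigma\le C_2\int_r^\infty\nu(\omega^2+\omega'^2)$, and Young's inequality gives
$$\Big|2\theta\int_r^\infty\omega\sigma\Big|\le\frac12\int_r^\infty\nu(\omega^2+\omega'^2)+2C_2\theta^2S(Y).$$
We now use (5) on $[0,r]$ and (6) on $[r,\infty)$. By (4), the terms containing $\theta^2$ have a nonpositive sum for large $Y$. Hence
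$$\int_0^\infty\ddot g\phi\le-c_1\int_0^r\dot g^2\phi-J'(r)-\frac12\int_r^\infty J.\tag{7}$$

*Averaging over $r$.* Log-concavity gives $g'(r)/g(r)\le(\log2)/r$, so $rg(r)-g'(r)\ge Y/4$. At the point $r$, it follows that
$$-J'=\phi\big(2\omega\dot g-(rg-g')\omega^2\big)\le4\dot g^2\phi/Y.$$
Averaging (7) uniformly over $[Y,Y+1]$ yields
$$\int_0^\infty\ddot g\phi\le\frac4Y\int_Y^{Y+1}\dot g^2\phi-\frac12\int_{Y+1}^\infty J.$$
We also average (7) against the symmetric triangular density on $[Y+1,Y+5]$, whose slopes are $\pm1/4$. After integration by parts, this yields
$$\int_0^\infty\ddot g\phi\le-c_1\int_0^{Y+1}\dot g^2\phi+\frac14\int_{Y+1}^\infty J.$$
For $Y\ge4/c_1$, the sum of the two right-hand sides is nonpositive. □

## 4. Validity of Gradient Cuts

Fix $\delta\in(0,1/4)$. Consider points $x=(b,u)$ and $x^*=(b^*,u^*)$, and write $u^*-u=\theta e$ with $\theta\ge0$ and $|e|=1$. If $\theta>0$, we keep the linear independence assumption of Section 3. If $\theta=0$, we require it only for $u$ and the rows of $A$. We call $(x,x^*)$ *$\eta$-misleading* if
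$$\tfrac12+\delta\le F(x)\le1-\delta,\qquad \Delta:=F(x^*)-F(x)>0,\qquad \nabla F(x)^\top(x^*-x)<\eta\Delta.$$

The following necessary condition uses only moments and derivatives at $x$.

**Theorem 6.** *There is an $\eta=\eta(\delta)\in(0,1/4]$ such that every $\eta$-misleading pair satisfies $\theta>0$ and*
$$\max\big\{|e^\top m(x)|,\ |e^\top V(x)e|,\ \theta|e^\top\nabla_uF(x)|\big\}>\eta.\tag{8}$$

*Proof.* Put $\dot b:=b^*-b$, and let $f$ and $g_s$ be as in Proposition 5. If $\log f$ is concave on $[0,1]$, then
$$f'(0)\ge f(0)\log\big(f(1)/f(0)\big)\ge\Delta/2,$$
so the pair is not misleading. This excludes $\theta=0$.

Suppose there is a sequence of $\eta$-misleading pairs, in any dimensions, that violate (8) with $\eta\to0$. After passing to a subsequence, $F(x)\to\Phi(G_\infty)$ with $0<G_\infty<\infty$. By Helly's selection theorem, we may also assume that $g_0$ converges pointwise to a quasi-concave function $g_\infty$.

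The function $g_\infty-\Phi(G_\infty)$ is orthogonal in $L^2(\phi)$ to all polynomials of degree at most two. The set on which it is positive is an interval. Some nonzero polynomial of degree at most two is nonnegative on this interval and nonpositive elsewhere. Therefore $g_\infty=\Phi(G_\infty)$ almost everywhere.

Let $G_s:=\Phi^{-1}\circ g_s$. By Ehrhard's inequality, for all $y,y'$ and $s\in[0,1]$,
$$\phi(G_0(y'))\big(G_s(y)-G_0(y')\big)\le g_0'(y')(y-y')+s\nabla_bg(b,1,y')^\top\dot b-s\theta y\,\ell(y').$$
We integrate this against $\phi(y')$. Since (8) is violated,
$$\int g_0'\phi=F(x)\,e^\top m(x)\to0,\qquad \int y'g_0'\phi=F(x)\,e^\top V(x)e\to0,\qquad \nabla_bF(x)^\top\dot b\le2\eta.$$
Moreover, $\theta\le2/\delta$ and $\int\ell\phi\le1$. Along a further subsequence we thus find $\beta\ge0$ with
$$G_1(y)\le G_\infty-\beta y+o(1)(1+|y|),$$
where $o(1)$ does not depend on $y$. Applying $\Phi$ and integrating gives
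$$F(x)<F(x^*)\le\Phi\big(G_\infty/\sqrt{1+\beta^2}\big)+o(1).$$
Since $G_\infty>0$, this forces $\beta=0$. Hence the positive part of $g_1-\Phi(G_\infty)$ tends to zero in $L^1(\phi)$. As $\int g_1\phi\ge F(x)$, so does the negative part.

Both $g_0$ and $g_1$ are quasi-concave. They are therefore eventually at least $1/2+\delta/2$ on the entire interval $|y|\le4Y(\delta/2)$. Log-concavity in $s$ gives $g_s\ge\min\{g_0,g_1\}$. Proposition 5 now applies at every point of the segment, so $\log f$ is concave. This is a contradiction. □

From now on, $\eta$ is the constant of Theorem 6. For small $\theta$, a misleading pair reveals the moments at the better point.

**Lemma 7.** *There is an absolute constant $C_3$ such that every $\eta$-misleading pair with $\theta\le1/4$ satisfies*
$$\theta\ge\Delta/12,\qquad |m(x)-m(x^*)|+\|V(x)-V(x^*)\|_{\mathrm{op}}\le C_3\sqrt\theta.$$

*Proof.* Let $\gamma_0$ and $\gamma_1$ be the measure $\gamma$ conditioned on $L(b,u)$ and on $L(b^*,u)$. Let $W$ be their quadratic Wasserstein distance and $\gamma_s$ their displacement interpolation. The entropy relative to $\gamma$ satisfies (McCann 1997)
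$$\operatorname{Ent}(\gamma_s)\le(1-s)\operatorname{Ent}(\gamma_0)+s\operatorname{Ent}(\gamma_1)-s(1-s)W^2/2.$$
Since $\gamma_s$ is supported in $L(b+s\dot b,u)$, we have $\operatorname{Ent}(\gamma_s)\ge-\log F(b+s\dot b,u)$, with equality at both ends. Letting $s\downarrow0$ and using Lemma 3 gives
$$\frac{W^2}2\le\frac{\nabla_bF(x)^\top\dot b}{F(x)}-\log\frac{F(b^*,u)}{F(x)}\le\Big(\frac\Delta2+2\theta\Big)-(\Delta-4\theta).$$
Thus $W^2+\Delta\le12\theta$.

In every unit direction, the first two moments of $\gamma_0$ and $\gamma_1$ differ by $O(W)$. Passing from $L(b^*,u)$ to $L(b^*,u^*)$ changes them by $O(\sqrt\theta)$, by Lemma 3 and the Cauchy–Schwarz inequality. □

## 5. The Approximation Scheme

**Theorem 8.** *Suppose that Assumption 1 holds. For every fixed $p\in(1/2,1)$, Problem (1) has a fully polynomial approximation scheme.*

*Proof.* Let $\delta:=\min\{p-1/2,1-p\}/2$. We may assume $\varepsilon\le\delta$, and we put $\varepsilon_1:=\varepsilon/10$. Below, "poly" denotes a polynomial in $\langle I\rangle$ and $1/\varepsilon$. Real quantities and Gaussian samples are computed to polynomially many bits.

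*Step 1: Bounds on the objective.* Write $\Sigma=BB^\top$, and choose rational $d_i$ with $|B_i|/d_i\in[1,2]$, where $B_i$ is the $i$th row. Put $a_i(z):=(\mu+Mz)_i/d_i$. Choose a polynomially bounded $T$ with $n\Phi(-T/3)\le\varepsilon_1/3$.

There is a point $(z^\circ,\rho^\circ)\ge0$ with
$$\varphi(z^\circ,\rho^\circ)\ge p-\varepsilon_1,\qquad \rho^\circ\le\min\{\rho^*,2^{\rm poly}\}.$$
To see this, take an optimal $z^*$. Round the entries of $\min\{a(z^*),T\}$ down to multiples of $\varepsilon_1/(3n)$, and call the result $b$. A vertex of $\{z\ge0\mid a(z)\ge b\}$ has polynomial encoding length. By Chebyshev's inequality, it reaches the level $p-\varepsilon_1$ with some $\rho\le2^{\rm poly}$. Of this point and the optimal one, take the one with smaller $\rho$.

We first estimate $\mathbb P(q\ge0)$ within $\varepsilon_1$, and return $(0,0)$ if the estimate is at least $p-5\varepsilon_1$. Otherwise $|z^\circ|\ge2^{-\rm poly}$, and (2) gives $\rho^\circ\ge2^{-\rm poly}$.

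We try all powers $\rho$ of $1+\varepsilon_1$ in this range and all positive multiples $t\le2\rho$ of $\varepsilon_1\rho$. One of these polynomially many pairs satisfies
$$\rho\le(1+\varepsilon)\rho^\circ,\qquad \rho^\circ\le z^{\circ\top}(\mu+Mz^\circ)+t\le\rho-\varepsilon_1\rho^\circ.\tag{9}$$
We show that the procedure below succeeds for this pair. The scheme returns the success with the smallest $\rho$.

*Step 2: The search region.* Let $\alpha:=\varepsilon_1/(n+1)$. In $\mathbb R^{2n+1}$, define
$$A_i:=(-B_i/d_i,\ \alpha e_i^\top,\ 0),\qquad u(z):=(B^\top z/t,\ 0,\ \alpha).$$
The extra coordinates ensure the linear independence required above. They change the probability by at most $\varepsilon_1$.

Choose $U$ with $\Phi(1/U)\in[p-5\varepsilon_1,p-4\varepsilon_1]$. By Assumption 1, the set
$$\mathcal Z:=\{(z,b)\mid z\ge0,\ b\in[0,T]^n,\ b\le a(z),\ z^\top(\mu+Mz)\le\rho-t,\ |u(z)|\le U\}$$
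is convex. It has an explicit separation oracle and lies in a ball of radius $2^{\rm poly}$. On $\mathcal Z$ we have $\varphi(z,\rho)\ge F(b,u(z))-\varepsilon_1$.

By (9), $\mathcal Z$ contains a cube $Q$ of side $2^{-\rm poly}$, close to $(z^\circ,\min\{a(z^\circ),T\})$, on which $F\ge p-4\varepsilon_1$. We take $Q$ so small that the variation of $u$, $m$, and $V$ on it is negligible compared with all tolerances below.

*Step 3: Queries.* The values $F$, $m$, and $V$ can be estimated by sampling. So can $\nabla F$: its entries are bounded one-dimensional densities multiplied by conditional probabilities or conditional first moments. Polynomially many samples give inverse polynomial accuracy and exponentially small failure probability. We condition on all estimates being accurate.

Given $(z,b)\in\mathcal Z$, put $u=u(z)$. We move from $b$ towards $T\mathbf 1$ in steps that change $F$ by at most $\varepsilon_1/4$, estimating $F$ within $\varepsilon_1/4$. We stop at the first point $\bar b$ whose estimate is at least $p-7\varepsilon_1$. Such a point exists because $F(T\mathbf1,u)\ge p-6\varepsilon_1$.

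If $\bar b=b$, then $\varphi(z,\rho)\ge p-\varepsilon$, and the query is a *success*. Otherwise, $x:=(\bar b,u)$ satisfies
$$p-8\varepsilon_1\le F(x)\le p-6\varepsilon_1.$$
Let $\hat g$ be a sufficiently accurate estimate of $\nabla F(x)$ with a nonnegative $b$-part. The *gradient cut* keeps the points $(z',b')$ with
$$\hat g^\top\big((b',u(z'))-(b,u)\big)>0.$$
Suppose it discards a point of $Q$, with image $x^*=(b^*,u^*)$. Since $\bar b\ge b$ and $|x^*-x|$ is polynomially bounded, $(x,x^*)$ is then $\eta$-misleading with $\Delta\ge2\varepsilon_1$.

Let $E(x)$ be spanned by the estimates of $m(x)$ and $\nabla_uF(x)$, together with the eigenvectors of the estimate of $V(x)$ whose eigenvalues have modulus at least $\eta/4$. By Lemma 3, $\dim E(x)\le r_0$ for a constant $r_0=r_0(\delta)$. With $\kappa:=\eta\delta/20$ and the orthogonal projection $P_{E(x)}$, every unit vector $e$ satisfies
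$$|P_{E(x)}e|\le\kappa\ \Longrightarrow\ \max\Big\{|e^\top m(x)|,\ |e^\top V(x)e|,\ \frac2\delta|e^\top\nabla_uF(x)|\Big\}\le\frac\eta2.\tag{10}$$

A *run* is an execution of the central-cut ellipsoid method (Grötschel et al. 1988) on $\mathcal Z$, possibly with additional convex constraints. It stops at a success, at a cut that keeps no point, or when the volume falls below a known lower bound for the volume of $Q$. This takes polynomially many steps. If $Q$ satisfies all constraints and the run does not succeed, then the cut from some query has discarded a point of $Q$.

*Step 4: Localizing $u$.* Suppose that $u(Q)$ lies in the ball with center $c$ and radius $R$. Initially, $c=0$ and $R=1/\delta$. We perform a run with the constraint $|u(z)-c|\le R$.

At each query, let $w:=P_{E(x)}(u-c)$. If $|w|\ge\kappa R/4$, we keep the half-space $w^\top(u(z')-u)<0$. Otherwise, we use the gradient cut. We record the candidate centers
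$$u,\qquad c+w,\qquad c\pm\frac{\kappa R}{4\sqrt{r_0}}\,v_j,$$
where the $v_j$ form an orthonormal basis of $E(x)$.

Suppose a cut discards a point of $Q$ with $u$-value $u^*$. For the first kind of cut, $w^\top(u^*-c)\ge|w|^2$, and hence $|u^*-c-w|^2\le R^2-|w|^2$. For a gradient cut, Theorem 6 and (10) give $|P_{E(x)}(u^*-u)|>\kappa|u^*-u|$. Then either $|u^*-u|\le R/2$ or $|P_{E(x)}(u^*-c)|\ge\kappa R/4$. In every case, some candidate $c'$ satisfies
$$|u^*-c'|^2\le\Big(1-\frac{\kappa^2}{16r_0}\Big)R^2.$$

We recurse on all candidates with radius $(1-\kappa^2/(64r_0))R$. After a number of rounds depending only on $p$, the radius satisfies
$$2R\le\eta,\qquad C_3\sqrt{2R}\le\eta/5.$$
Unless we have succeeded, we now have polynomially many such balls, and one of them contains $u(Q)$.

*Step 5: Fixing the relevant directions.* In each of these balls we perform a run with gradient cuts only. Consider a ball containing $u(Q)$. If its run does not succeed, then some query $x_0$ forms a misleading pair with a point of $Q$. By Lemma 7, the moments at these two points differ by at most $\eta/5$.

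Let $\zeta:=\kappa\varepsilon_1/12$. For every query $x_0$, we take a $(\zeta/2)$-net of the ball of radius $1/\delta$ in $E(x_0)$. For every point $v$ of this net, we repeat the run with the additional constraint
$$|P_{E(x_0)}u(z)-v|\le\zeta.$$
These are polynomially many runs because $\dim E(x_0)\le r_0$.

For the query $x_0$ identified above and a suitable $v$, all constraints hold on $Q$. Suppose this run contains a misleading pair $(x,x^*)$ with $x^*$ from $Q$. Lemma 7 gives $\theta\ge\varepsilon_1/6$, and therefore $|P_{E(x_0)}e|\le2\zeta/\theta\le\kappa$. The same lemma shows that the moments at $x$ and $x_0$ differ by at most $\eta/2$. By (10) at $x_0$, both $|e^\top m(x)|$ and $|e^\top V(x)e|$ are at most $\eta$. Finally, Lemma 3 gives
$$\theta|e^\top\nabla_uF(x)|\le\theta\le2R\le\eta.$$
This contradicts Theorem 6. The run therefore discards no point of $Q$ and must succeed. □

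## 6. Lower Bounds

We first construct value functions that are strictly concave on a $k$-dimensional affine set near a point. We then use them to encode concave quadratic programs.

Let $a\in\mathbb Q^{n_0}$ satisfy $\prod_i\Phi(a_i)>p$, and let $\xi\sim\mathcal N(0,I_{n_0})$. For $u>0$ put
$$H(u,r):=\mathbb P\big(a+\xi\ge0,\ u^\top(a+\xi)\le r\big).$$
For $r>0$, this function is smooth, log-concave in $r$, and satisfies $\partial_rH>0$. Let $\rho_0(u,\cdot)$ be its inverse in $r$.

For an integer $N$, let $P_N(w):=\Phi(w)^N$, and let $R$ be a rational number within $1/N$ of $\sqrt{2\log N}$. For each $\iota>0$, we have $P_N(R-\iota)\to0$ and $P_N(R+\iota)\to1$ as $N\to\infty$. Define
$$\Psi(u):=\min_w\Theta(u,w),\qquad \Theta(u,w):=w-R+\rho_0\big(u,p/P_N(w)\big),$$
where $w$ ranges over the interval on which $p/P_N(w)<\prod_i\Phi(a_i)$.

The map $l\mapsto\rho_0(u,e^l)$ is convex with a positive derivative, and $(\log P_N)''<0$. Hence $\Theta_{ww}>0$. Moreover, $\Theta$ tends to infinity at both ends of the interval. The minimizer $w(u)$ is therefore unique and smooth, and
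$$\nabla^2\Psi=\Theta_{uu}-\Theta_{uw}\Theta_{wu}/\Theta_{ww}.\tag{11}$$
Comparison with $w=R+\iota$ shows that $w(u)-R\to0$ and $P_N(w(u))\to1$, uniformly on compact sets of positive vectors $u$. On such sets, $\Psi$ and $\nabla\Psi$ are bounded independently of large $N$.

**Lemma 9.** *There is an absolute constant $C_4$ with the following property. Suppose that either $k=1$ and $p\in[1/2,1)$, or $1/2\le p\le1/2+e^{-C_4k}$. Then there are $a$ and a rational $u^0>0$ such that, for all large $N$, the matrix $\nabla^2\Psi(u^0)$ is negative definite on a $k$-dimensional subspace.*

*Proof.* For $k=1$, take $n_0=1$, $u^0=1$, and any admissible $a$. Then $\rho_0$ is linear in $u$ and $\Theta_{uw}\ne0$, so (11) proves the claim.

In the second case, by (11) and continuity, it suffices to treat $\nabla_u^2\rho_0(u^0,p)$. Let $\alpha:=\lceil C\sqrt k\rceil$ with a large absolute constant $C$, and put $\beta:=\Phi(-\alpha)$. Choose $C_4$ so that $\beta\ge e^{-C_4k}$ for all $k$. With coordinates $0,\dots,k$, take
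$$a=(a_0,\alpha,\dots,\alpha),\qquad u^0=(1,1/\alpha,\dots,1/\alpha).$$
Let $K$ be the event that $\xi_i\ge-\alpha$ for all $i\ge1$. For a unit vector $d$ with $d_0=0$, put
$$S:=\sum_{i\ge1}\xi_i/\alpha,\qquad D:=d^\top\xi,\qquad t(s):=\rho_0(u^0+sd,p)-a^\top(u^0+sd).$$
Then
$$p=\mathbb E\big[1_K\,\Gamma(t(s)-S-sD)\big],\qquad \Gamma:=(\Phi-\Phi(-a_0))_+.$$
The second derivative of $\Gamma$ is $\phi'1_{(-a_0,\infty)}$ plus a positive point mass. Differentiate twice at $s=0$ and let $a_0\to\infty$. With $\psi(x):=x\phi(x)$, we obtain $t''(0)<0$ for large $a_0$, provided that
$$\mathbb E\big[1_K\,\psi(S-t)(D-t')^2\big]>0\tag{12}$$
holds uniformly in $d$. Here, $t$ and $t'$ are determined by
$$\mathbb E[1_K\Phi(t-S)]=p,\qquad \mathbb E[1_K\phi(t-S)(D-t')]=0.$$

All constants in the following estimates are absolute. Since $\operatorname{Var}S\le1$, $\mathbb P(K^c)\le k\beta$, and $0\le p-1/2\le\beta$, we have $t=O(k\beta)$. Let $I_i$ be the indicator of $\xi_i<-\alpha$. Then
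$$\sum_i\mathbb E[I_i|D|]=O(\beta\alpha\sqrt k).$$
Together with $\mathbb E[\phi(S)D]=0$, this gives $t'=O(\beta\alpha\sqrt k)$.

By symmetry, $\mathbb E[\psi(S)D^2]=0$. Replacing $1_{K^c}$ by $\sum_iI_i$ costs $O(k^2\beta^2\alpha^2)=O(\beta)$. The left-hand side of (12) therefore equals
$$-\sum_i\mathbb E[I_i\psi(S)D^2]+O(\beta\alpha\sqrt k)=-\sum_id_i^2\,\mathbb E[I_i\xi_i^2\psi(S)]+O(\beta\alpha\sqrt k).$$
For the equality, we expanded $D^2$ around $d_i^2\xi_i^2$ and used $\sum_i|d_i|\le\sqrt k$.

With $x=\xi_i/\alpha$ and $\varsigma^2=1+(k-1)/\alpha^2\in[1,2]$, we have
$$\mathbb E[\psi(S)\mid\xi_i]=x\varsigma^{-3}\phi(x/\varsigma).$$
This is negative for $x<0$ and bounded away from zero on $[-2,-1]$. The main term is thus at least $c\beta\alpha^2$ for an absolute $c>0$. For large $C$, it dominates the error. □

For a nonempty rational polytope $\mathcal X$ in the nonnegative orthant, a rational vector $c$, and a rational matrix $P$ with $k$ rows, consider
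$$\mathrm{opt}:=\min_{x\in\mathcal X}\ c^\top x-|Px|^2.\tag{13}$$
Let $B\ge1$ be a given bound for $|c^\top x|$ and $|Px|$ on $\mathcal X$.

**Proposition 10.** *Fix $p$ and $k$ as in Lemma 9. Given (13) and $\zeta\in(0,1)$, one can construct in polynomial time a feasible instance of (1), with skew-symmetric $M$ and diagonal positive definite $\Sigma$, and a tolerance $\varepsilon$ with $1/\varepsilon=O((B/\zeta)^9)$. Every correct output in the sense of Definition 2 determines $\mathrm{opt}$ within $\zeta$.*

*Apart from a computation taking time polynomial in $\log(B/\zeta)$, the degree of the construction time does not depend on $p$ or $k$.*

*Proof.* Fix a compact ball $\mathcal U$ around $u^0$ in the positive orthant. We first choose a large constant $\Lambda$, exceeding the $\ell_1$-Lipschitz constant of $\Psi$ on $\mathcal U$ for all large $N$. We then choose a sufficiently large constant $N$. Both depend only on $p$ and $k$.

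*Encoding (13).* Choose a matrix $D$ with $D^\top\nabla^2\Psi(u^0)D=-2I_k$, and put $g:=D^\top\nabla\Psi(u^0)$. Let $h$ be a small constant times $\zeta/B^3$, and let $\varepsilon:=h^3$.

We replace $D$, $g$, and $\Psi(u^0)$ by rational approximations with error at most $h^3$. They can be computed in time polynomial in $\log(1/h)$. Indeed, $H$ is the integral of a Gaussian density over a simplex of fixed dimension and can be evaluated by Taylor expansion. One-dimensional searches then give $\rho_0$ and $\Psi$, and finite differences give the derivatives.

Let $\mathcal C(u,x,s)\ge0$ collect the linear inequalities for $x\in\mathcal X$ and $s\ge\pm(u-u^0-hDPx)$. Define
$$\tilde c(x,s):=1+h^2c^\top x-hg^\top Px+\Lambda\sum_is_i,$$
$$f(u):=\min\{\tilde c(x,s)\mid x,s\ge0,\ \mathcal C(u,x,s)\ge0\}.$$
For small $h$, we have $f(u^0)\le2$ and $f(u)\ge1/2+\Lambda\|u-u^0\|_1$. The choice of $\Lambda$ and Taylor's theorem give
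$$v^*:=\min_{u\in\mathcal U}\big(f(u)+\Psi(u)\big)=1+\Psi(u^0)+h^2\,\mathrm{opt}+O(h^3B^3).\tag{14}$$
Moreover, $v^*\le C_0$ for a constant independent of $\Lambda$ and $N$.

*The instance.* Let $z=(u,x,s,v,\pi,y)$ with $v\in\mathbb R$ and $y\in\mathbb R^N$. Put $\bar y:=\sum_jy_j$ and
$$\mathcal L:=a^\top u+v-\pi^\top\mathcal C(u,x,s)-\bar y\,\big(R+v-\tilde c(x,s)\big).$$
We take the affine map $(\nabla_{(u,x,s,v)}\mathcal L,\,-\nabla_{(\pi,y)}\mathcal L)$, whose linear part $M$ is skew-symmetric. Let $\pi_i^\pm$ be the multipliers of the two constraints on $s_i$. The rows belonging to $u_i$, $s_i$, $v$, and $y_j$ are, respectively,
$$a_i+\pi_i^+-\pi_i^-,\qquad \Lambda\bar y-\pi_i^+-\pi_i^-,\qquad 1-\bar y,\qquad w:=R+v-\tilde c(x,s).$$

We add independent standard Gaussian variables $\xi_i$ and $\xi'_j$ to the rows of $u_i$ and $y_j$. To every other row we add an independent Gaussian variable with mean $\nu$, where $0<\nu\le\varepsilon$ is sufficiently small and has polynomial encoding length. We choose the variances of the latter variables so small that all of them lie in $[0,2\nu]$ with probability at least $1-\varepsilon$.

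*An upper bound on $\rho^*$.* Take a minimizer $u$ in (14) and corresponding $x,s$. Set
$$\pi=0,\qquad y=0,\qquad v=w(u)-R+f(u)\ge0.$$
Without the variables of mean $\nu$, this point has probability exactly $p$ for $\rho=v^*$. Since $\partial_rH$ is locally bounded away from zero, their effect is compensated by increasing $\rho$ by $O(\varepsilon)$. Thus $\rho^*\le v^*+O(\varepsilon)$.

*A lower bound on the output.* Let $\varphi(z,\rho)\ge p-\varepsilon$ and $\rho\le C_0+1$. With probability at least $p-2\varepsilon\ge1/3$, the system holds and all variables of mean $\nu$ lie in $[0,2\nu]$. On this event, every summand of the complementarity gap is nonnegative.

The rows of $s$ give $|\pi_i^+-\pi_i^-|\le\Lambda\bar y+2\nu$. The rows of $\pi$ give $\mathcal C\ge-2\nu$. By the standard error bound for rational linear systems, our choice of $\nu$ ensures $\tilde c(x,s)\ge f(u)-\varepsilon$.

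Next, $P_N(w)\ge1/3$, so $w\ge R-1/2$. The variable $\sum_jy_j(w+\xi'_j)$ has mean $\bar yw$ and standard deviation at most $\bar y$. It is at most $\rho$ with probability at least $1/3$. Hence $\bar y(w-1)\le\rho$ and $\bar y=O(1/R)$.

From $v(1-\bar y)\le\rho$ we now obtain $v\le2\rho$ and $f(u)\le2\rho+1$. By the choice of $\Lambda$, this implies $u\in\mathcal U$.

Put $r:=\rho-v(1-\bar y)-\bar yw$. Changing the mean of $a+\xi$ by $\pi^+-\pi^-$ changes every probability by at most $|\pi^+-\pi^-|$. Also, $H$ is Lipschitz in $r$ uniformly on $\mathcal U$, and $\mathbb E|y^\top\xi'|\le\bar y$. Dropping the remaining summands of the gap therefore gives
$$p\le P_N(w)H(u,r)+C(\bar y+\varepsilon),$$
with $C$ independent of $N$.

In particular, $H(u,r)\ge1/4$. Since $r\le C_0+1$, the point $(u,r)$ lies in a fixed compact set near which $\partial_rH$ is bounded away from zero. Hence, for some $C'$ independent of $N$,
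$$P_N(w)\,H\big(u,r+C'(\bar y+\varepsilon)\big)\ge p.$$
By the definition of $\Psi$,
$$\Psi(u)\le w-R+r+C'(\bar y+\varepsilon)\le\rho-f(u)-\bar y(w-v-C')+(C'+1)\varepsilon.$$
For large $N$ we have $w\ge v+C'$, so $\rho\ge v^*-O(\varepsilon)$.

Every correct output thus satisfies $\rho=v^*+O(\varepsilon)$. By (14), it determines $\mathrm{opt}$ within $O(hB^3)\le\zeta$. □

We use the randomized exponential time hypothesis (ETH) in the following form; see Impagliazzo et al. (2001). There is an $s_0>0$ such that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $O(2^{s_0m})$.

**Theorem 11.** *The following statements hold even for skew-symmetric $M$ and diagonal positive definite $\Sigma$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no level $p\in[1/2,1)$ with an approximation scheme whose running time is polynomial in $\langle I\rangle$ and $\log(1/\varepsilon)$.*

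*(b) Under the randomized ETH, there is a $c_0>0$ such that, for every $p>1/2$ sufficiently close to $1/2$, no approximation scheme at level $p$ runs in time*
$$O\Big((\langle I\rangle/\varepsilon)^{\,c_0\log\frac1{p-1/2}}\Big).$$

*(c) Under the randomized ETH, there is no fully polynomial approximation scheme at level $p=1/2$.*

*Proof.* Problem (13) is NP-hard for $k=1$ (Pardalos and Vavasis 1991; Matsui 1996). Its minimum is attained at a vertex, so an approximation to polynomially many bits determines it. Proposition 10 therefore proves (a).

For (b) and (c), split the $m$ clauses of a 3-SAT formula into $k$ groups of size at most $\lceil m/k\rceil$. For each group, enumerate the satisfying assignments of its variables. There are at most $J:=7^{\lceil m/k\rceil}$ of them.

Introduce $x_{ij}\ge0$ for the $j$th assignment of group $i$. Require $\sum_jx_{ij}=1$ for each group, and $x_{ij}+x_{i'j'}\le1$ for inconsistent assignments. If this polytope is empty, the formula is unsatisfiable. Otherwise, minimize
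$$\sum_{i=1}^k\Big(\sum_jj^2x_{ij}-\Big(\sum_jjx_{ij}\Big)^2\Big),$$
which has the form (13).

The minimum is zero if the formula is satisfiable. Conversely, suppose the objective is below $1/8$. Each summand is the variance of an integer-valued random variable. By Chebyshev's inequality, every group then has an assignment of weight greater than $1/2$. These assignments are consistent, so the formula is satisfiable.

Apply Proposition 10 with $\zeta=1/20$ and $B=kJ^2$. For fixed $p$ and $k$, the construction time, $\langle I\rangle$, and $1/\varepsilon$ are all $O(J^C)$ with an absolute constant $C$. A scheme whose running time has degree $d\ge1$ thus decides 3-SAT in time $O(7^{2Cdm/k})$. For large $k$, the randomized ETH forces $d=\Omega(k)$.

By Lemma 9, we may take $k=\lfloor C_4^{-1}\log(1/(p-1/2))\rfloor$, which proves (b). For $p=1/2$, every $k$ is admissible, which proves (c). □

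**Remark 12.** For fixed $p$ and $k$, only a bounded number of entries in the hard instances have non-negligible variance. The lower bounds are therefore caused by nonconvexity and not by high-dimensional integration. For the same data, the separate model is convex by Theorem 13 of Henrion and Schmidt (2026).

## 7. Conclusion

For monotone LCPs with a Gaussian vector, the joint model can be approximated in fully polynomial time at every fixed level above $1/2$. Under the randomized ETH, these are exactly the levels in $[1/2,1)$ with this property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none of them admits a running time polynomial in $\langle I\rangle$ and $\log(1/\varepsilon)$.

The degree in Theorem 8 comes from a compactness argument, and we do not claim that the scheme is practical. It remains open whether the order $\log(1/(p-1/2))$ from Theorem 11 can be attained. Extensions to other elliptical distributions would need a replacement for Ehrhard's inequality.
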